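# Constructive rates of approximation of real-valued boolean functions by perceptron networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to find a one-hidden-layer perceptron network approximating a function $f:\{0,1\}^d\to[-1,1]$ that can be evaluated at chosen points. Errors are measured in the $\mathcal L_2$ norm of the uniform distribution, and time in operations with real numbers. We give a randomized algorithm whose network comes within $\varepsilon\le1$ of the best error attainable with total output weight $V\ge1$ and arbitrary input weights. With $M=2V/\varepsilon$, it constructs $M^{O(\log M)}$ Heaviside perceptrons in time $d^{O(1)}M^{O(\log M)}$. For every fixed $0<\eta\le1$, it can instead construct only $M^{O(1/\eta)}$ perceptrons in time $d^{O(1)}\exp(O(M^\eta))$. Neither number of perceptrons depends on $d$. The main step is an analogue of the Goldreich–Levin theorem for half-spaces.

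## 1 Introduction

Dimension-independent estimates for neural networks rest on a recursive construction of Jones [13] and Barron [3]. It shows that a function computable by a perceptron network with total output weight $V$ can be approximated within $\varepsilon$ using $O(V^2/\varepsilon^2)$ hidden units. However, each step calls for a perceptron correlated with the current residual, and the theorem does not say how to find one. Lee, Bartlett and Williamson [17] carried out this step efficiently for units of bounded fan-in, and Bach [1] discussed it as the computational obstacle in the general case. For arbitrary distributions of boolean inputs, even a weak form of it is NP-hard [9].

For real-valued boolean functions, Hlaváčková and Kůrková [10] obtained rates by expanding the function into parities and replacing each parity by perceptrons (see also [15]). This route is effective when the function can be queried, because large Fourier coefficients are found by the algorithm of Goldreich and Levin [8, 16]. But it misses simple networks. The function $\cos(\frac\pi2\sum_jx_j)$ on $\{0,1\}^d$ is computable with total output weight $d+1$, although none of its Fourier coefficients exceeds $2^{-d/2}$ in absolute value.

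We therefore search for perceptrons instead of parities, under the uniform distribution. Suppose that a function with values in $[-1,1]$ has correlation at least $1/M$ with some half-space. For every positive integer $\ell<\log M$, we use queries to find a half-space with correlation $M^{-O(\ell)}$ in time
$$d^{O(1)}\exp\big(O(M^{1/\ell}\log^5M)\big).$$
Correlation $M^{-O(\log M)}$ is reached in time $d^{O(1)}M^{O(\log M)}$ (Theorem 5.1). Jones' recursion then gives the networks described in the abstract (Theorem 6.1). It also follows that depth-two threshold circuits with polynomial total integer output weight can be learned from queries under the uniform distribution in quasi-polynomial time, the hypothesis being again a depth-two threshold circuit (Corollary 6.3).

To our knowledge, earlier general methods returning a perceptron network need time exponential in a fixed power of $M$ or of $d$. Polynomial regression [14] takes time $d^{\mathrm{poly}(M)}$. For Gaussian inputs, Diakonikolas et al. [4] used queries to obtain time $\mathrm{poly}(d)2^{\mathrm{poly}(M)}$, and gave evidence that this dependence is needed for finding a nearly best half-space. For the related work of De, Mossel, Nadimpalli and Neeman on the cube, see [6, Section 4]. The closest result in method is that of Bakshi et al. [2], who find a nearly best product approximation of a quantum state in time $d^{\mathrm{poly}(M)}$. We avoid these costs by accepting a smaller correlation, which Jones' recursion tolerates.

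Section 2 replaces perceptrons by plane waves with real frequencies, at a loss independent of $d$. Section 3 locates such a frequency up to a distance $O(\sqrt{\log M})$. What remains is to find a large value of a multilinear form of order $O(\log M)$, and Section 4 proves a trade-off between time and accuracy for this problem. Sections 5 and 6 assemble the algorithm.

## 2 Perceptrons and plane waves

An affine substitution preserves perceptrons, so we take the cube to be $\{-1,1\}^d$. We put $\langle f,g\rangle=\mathbb E f\bar g$, where $\mathbb E$ is the average over the cube, and $\|f\|^2=\langle f,f\rangle$. The Euclidean norm of a vector, matrix or tensor is denoted by $|\cdot|$. The logarithm $\log$ is binary, and $C$ denotes absolute constants that may differ between occurrences.

Let $\vartheta(t)=1$ for $t\ge0$ and $\vartheta(t)=0$ otherwise. A *half-space* is a function $\vartheta(v\cdot x+b)$; the constant $1$ is one. By $\|f\|_{\mathcal H}$ we denote the maximum of $|\langle f,h\rangle|$ over half-spaces $h$. As in [10],
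$$\mathcal P_d(\psi,V)=\Big\{\sum_iw_i\psi(v_i\cdot x+b_i);\ \sum_i|w_i|\le V\Big\}.$$

A *plane wave* is a function $e_\theta(x)=\exp(i\theta\cdot x)$ with $\theta\in\mathbb R^d$. Adding $\pi$ to a coordinate of $\theta$ only changes its sign, so we measure frequencies by
$$\Delta(\theta)=\sum_j\sin^2\theta_j.$$
The function $\sqrt\Delta$ satisfies the triangle inequality. If all $|\theta_j|\le\pi/2$, then $|\theta|\le\frac\pi2\sqrt{\Delta(\theta)}$.

Every half-space is a combination of plane waves with total coefficient $O(d\log 2d)$; this is used for learning in [6]. We need a bound without $d$.

**Proposition 2.1** *Let $0<\gamma\le\frac12$ and let $f$ be real with $\|f\|\le1$ and $\|f\|_{\mathcal H}\ge\gamma$. Then there exists $\theta$ with $|\langle f,e_\theta\rangle|\ge\gamma^C$ and $\Delta(\theta)\le\gamma^{-C}$.*

**Proof:** We first recall the expansion just mentioned. A half-space in at most $L$ variables, $L\ge2$, has integer weights and bias for which the argument of $\vartheta$ stays in $(-N,N)$, where $N=2^{O(L\log L)}$ is an integer [19]. There $\vartheta$ agrees with the $2N$-periodic indicator of $\{0,\dots,N-1\}$. The discrete Fourier coefficients of this indicator have absolute sum $O(\log N)$. So the half-space is a combination of plane waves in its own variables with total coefficient $O(L\log L)$.

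Now let $h=\vartheta(v\cdot x+b)$ satisfy $|\langle f,h\rangle|\ge\gamma$, with $|v_1|\ge|v_2|\ge\dots$. Put $\kappa=c\gamma^2$ for a small absolute constant $c>0$, and
$$L=\lceil\kappa^{-2}\rceil,\qquad Y=b+\sum_{j\le L}v_jx_j,\qquad Z=\sum_{j>L}v_jx_j,\qquad s=\|Z\|.$$
If $s=0$, the expansion above proves the claim. Otherwise
$$\Pr(|Y+Z|\le\kappa s)\le C\kappa.$$
When $|v_L|\ge\kappa s$, this is the Littlewood–Offord–Erdős inequality [5] applied to $Y$. When $|v_L|<\kappa s$, it is the Berry–Esseen inequality applied to $Z$.

Let $\Lambda(t)=\max(0,1-|t|)$ and
$$\tilde h=\sum_{a=-L}^{L}\Lambda\Big(\frac Z{\kappa s}-a\Big)\,\vartheta(Y+a\kappa s).$$
Then $0\le\tilde h\le1$, and $\tilde h=h$ whenever $|Z|\le s/\kappa$ and $|Y+Z|>\kappa s$. Hence $\|h-\tilde h\|^2\le C\kappa+\kappa^2\le\gamma^2/4$. So some summand has correlation at least $\gamma_1=\gamma/(4L+2)$ with $f$, in absolute value.

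The function $\Lambda$ is the characteristic function of the probability density $(1-\cos\xi)/(\pi\xi^2)$, which gives mass at most $\gamma_1/2$ to $|\xi|>4/\gamma_1$. Thus for some $a$ and some $|\xi|\le4/\gamma_1$,
$$\big|\big\langle f,\;e^{i\xi Z/(\kappa s)}\vartheta(Y+a\kappa s)\big\rangle\big|\ge\gamma_1/2.$$
Expanding the last factor, we get $\theta$ with $|\langle f,e_\theta\rangle|\ge\gamma_1/(CL\log L)$ and $\Delta(\theta)\le L+\xi^2/\kappa^2$. □

The way back needs only a random bias.

**Proposition 2.2** *Let $\|f\|\le1$, $|\langle f,e_\theta\rangle|\ge\beta>0$, and let $B>0$ satisfy $B\ge4|\theta|/\beta$. Put $\alpha=\beta/(8B+4)$. If $t$ is uniform in $[-B-1,B]$, then $|\langle f,\vartheta(\theta\cdot x-t)\rangle|\ge\alpha$ with probability at least $\alpha$.*

**Proof:** Let $c(t)=e^{-iB}$ for $t<-B$ and $c(t)=ie^{it}$ otherwise. The function
$$\int_{-B-1}^Bc(t)\vartheta(\theta\cdot x-t)\,dt$$
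has modulus at most $1$ and equals $e_\theta(x)$ when $|\theta\cdot x|\le B$. By Chebyshev's inequality, its distance from $e_\theta$ is at most $2|\theta|/B\le\beta/2$. So the mean over $t$ of $|\langle f,\vartheta(\theta\cdot x-t)\rangle|$ is at least $\beta/(4B+2)=2\alpha$. This quantity never exceeds $1$, and the claim follows. □

## 3 Localization of a frequency

We charge unit time for a query, an arithmetic operation, an elementary function, and a uniform or Gaussian random number. Diagonalization of a symmetric matrix is charged polynomial time.

A *tensor train of width $r$* is a function
$$F(x)=A_1(x_1)A_2(x_2)\cdots A_d(x_d),$$
where the factors are matrices with at most $r$ rows and columns, the first being a row and the last a column. We replace $f$ by such a function so that later quantities can be computed exactly. The construction is the sequential singular value truncation of [20], in the agnostic form of [2, Appendix B], with queries in place of quantum measurements.

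**Proposition 3.1** *Let $f$ be real, $\|f\|\le1$ and $\max|f|\le K$, where $K\ge1$. For $0<\tau\le\frac12$, one can compute in time $(dK/\tau)^C$ a tensor train $F$ of width at most $12d^2/\tau^2$ such that, with probability at least $\frac12$, $\|F\|\le1$ and $|\langle f-F,e_\theta\rangle|\le\tau$ for all $\theta$.*

**Proof:** Put $\lambda=\tau^2/(12d^2)$. We construct spaces $U_j$ of functions of $x_1,\dots,x_j$ with orthonormal bases, starting from the constants $U_0$. The space $W_j=U_{j-1}\oplus x_jU_{j-1}$ inherits an orthonormal basis $(u_a)$. Let $x,x'$ be independent assignments to the first $j$ variables and $y$ an assignment to the others. The matrix
$$\Gamma_{ab}=\mathbb E\,f(x,y)f(x',y)u_a(x)u_b(x')$$
represents the form $u\mapsto\mathbb E_y|\mathbb E_xf(x,y)u(x)|^2$ on $W_j$. Its trace is at most $1$ by Bessel's inequality.

By sampling, compute a symmetric $\tilde\Gamma$ within $\lambda$ of $\Gamma$ in operator norm. Let $U_j$ be spanned by the eigenvectors of $\tilde\Gamma$ with eigenvalues above $2\lambda$. Then $\dim U_j\le1/\lambda$, and the form is at most $3\lambda\|u\|^2$ on $W_j\ominus U_j$.

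Let $P_j$ be the orthogonal projection onto $U_j$, acting on the first $j$ variables, so that $P_0$ is the identity. The function $(P_{j-1}-P_j)e_\theta$ is the product of a plane wave in $y$ and an element of norm at most $1$ of the complexification of $W_j\ominus U_j$. Its inner product with $f$ is therefore at most $\sqrt{3\lambda}$ in modulus. Summing over $j$ gives $|\langle f-P_df,e_\theta\rangle|\le\tau/2$.

Estimate the coordinate vector of $P_df$ within $\tau/2$ and project the estimate onto the unit ball. This defines $F$. It is a tensor train because the basis of $U_j$ is the basis of $U_{j-1}$ multiplied by a matrix depending on $x_j$. All sampled variables have second moments at most $K^4$, so Chebyshev's inequality gives the time bound. □

The next proposition locates a frequency without maintaining a list of candidates. Its proof uses the factorization of the Hellinger affinity into conditional affinities (see [12, Chapter IV]).

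**Proposition 3.2** *Given a tensor train $F$ of width $r$ with $0<\|F\|\le1$, one can sample in time $(2dr)^C$ a vector $\omega$ with the following property. For every $\theta$ with $|\langle F,e_\theta\rangle|\ge\beta>0$,*
$$\Pr\big(\Delta(\theta-\omega)\le32\ln(2/\beta)\big)\ge\beta^2/4.$$

**Proof:** We may normalize $F$ to norm $1$. Let $I=\{0,\frac\pi4,\frac\pi2,\frac{3\pi}4\}$. The functions $e^{iax}$, $a\in I$, form two orthonormal bases on $\{-1,1\}$. Hence
$$P(a)=2^{-d}|\langle F,e_a\rangle|^2,\qquad Q(a)=2^{-d}|\langle e_\theta,e_a\rangle|^2$$
are probability distributions on $I^d$, and Parseval's identity gives $\sum_a\sqrt{P(a)Q(a)}\ge\beta$. The distribution $Q$ is the product of the distributions $q_j(t)=\frac12\cos^2(\theta_j-t)$.

Sample $a$ from $P$ one coordinate at a time, and let $p_j$ be the conditional distribution of $a_j$ given $a_1,\dots,a_{j-1}$. This takes polynomial time. Indeed, with $B_j(t)=\mathbb E_xA_j(x)e^{-itx}$, the number $P(a)$ is the product of the matrices $\frac12B_j(a_j)\otimes\overline{B_j(a_j)}$, so marginals are obtained by summing individual factors.

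For a distribution $p$ on $I$ put
$$b(p)=2\big(p(0)-p(\tfrac\pi2),\;p(\tfrac\pi4)-p(\tfrac{3\pi}4)\big).$$
Choose $\omega_j$ so that $(\cos2\omega_j,\sin2\omega_j)$ is a unit vector nearest to $b(p_j)$.

We have $b(q_j)=(\cos2\theta_j,\sin2\theta_j)$. With $H_j=|\sqrt{p_j}-\sqrt{q_j}|$, it follows that
$$2|\sin(\theta_j-\omega_j)|\le2|b(p_j)-b(q_j)|\le4\sum_t|p_j(t)-q_j(t)|\le8H_j.$$
So it suffices to show that the event $\Omega=\{\sum_jH_j^2\le2\ln(2/\beta)\}$ satisfies $P(\Omega)\ge\beta^2/4$.

Put $\rho_j=\sum_t\sqrt{p_j(t)q_j(t)}=1-H_j^2/2$. For sequences with $P(a)Q(a)>0$ define
$$\nu(a)=\prod_j\frac{\sqrt{p_j(a_j)q_j(a_j)}}{\rho_j}.$$
Summing successively over $a_d,\dots,a_1$ shows that $\sum_a\nu(a)\le1$. Outside $\Omega$ we have $\sqrt{PQ}=\nu\prod_j\rho_j\le\nu\beta/2$. Therefore
$$\beta/2\le\sum_{a\in\Omega}\sqrt{P(a)Q(a)}\le\sqrt{P(\Omega)}.\qquad\square$$

The wave $e_\omega$ itself may be orthogonal to $F$, and a net of the region around $\omega$ is exponentially large. The next section deals with this difficulty.

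## 4 Large values of multilinear forms

We identify a real $k$-linear form $T$ with its tensor of coefficients. By $\|T\|_{\rm sp}$ we denote the maximum of $|T(u_1,\dots,u_k)|$ over unit vectors. Sampling methods such as [7] approximate this maximum within $\beta|T|$ in time exponential in a fixed power of $1/\beta$. The following proposition allows an arbitrarily small power, at the price of treating a few indices crudely. Isolating the indices at which a norm grows quickly is in the spirit of Levin's proof of the XOR lemma [18].

**Proposition 4.1** *Let $k,\ell\ge1$ be integers and let $T$ be a $k$-linear form on $\mathbb R^n$ with $|T|\le1$ and $\|T\|_{\rm sp}\ge\beta>0$. In time $(2n)^{Ck}$ one can sample unit vectors which satisfy*
$$|T(u_1,\dots,u_k)|\ge\tfrac12\beta n^{-\ell/2}$$
*with probability at least $\exp\big(-Ck^5(2/\beta)^{4/\ell}\big)$.*

**Proof:** Put $\lambda=(2/\beta)^{2/\ell}$ and $m=64k^3\lambda^2$. Each of the $k$ indices is *pending*, *open* or *fixed*, and a fixed index $i$ carries a unit vector $u_i$. Initially all are pending. While some index is pending, choose a uniformly random set $S$ of pending indices.

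- If $S\ne\emptyset$, open the indices in $S$.
- If $S=\emptyset$, let $i$ be the first pending index. Contract $T$ with the vectors $u_j$ at fixed indices, and with independent Gaussian vectors $y_j$ of mean $0$ and covariance $\mathrm{Id}/m$ at pending indices $j\ne i$. View the result as a matrix $\tilde A$ whose columns correspond to the index $i$ and whose rows correspond to the open indices. Fix $i$, taking for $u_i$ a unit vector maximizing $|\tilde Au_i|$.

At the end, contract $T$ at the fixed indices. At the open indices take the coordinate vectors of an entry of largest absolute value.

For the analysis, choose unit vectors $z_j$ with $|T(z_1,\dots,z_k)|\ge\beta$. At any stage and for any set $S$ of pending indices, let $T_S$ be $T$ contracted with $u_j$ at fixed indices and with $z_j$ at pending indices outside $S$. Put $a=|T_\emptyset|$. Initially $a\ge\beta$, and always $a\le1$.

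Call a step *good* if it opens $S$ and multiplies $a$ by at least $\lambda^{|S|/2}$, or if it fixes an index and multiplies $a$ by at least $1-\frac1{2k}$. We claim that after any sequence of good steps, the next step is good with probability at least $2^{-k-2}e^{-km}$.

This is clear if $|T_S|^2\ge\lambda^{|S|}a^2$ for some nonempty $S$. Suppose that there is no such set and that the algorithm chooses $S=\emptyset$. View $A=T_{\{i\}}$ as a matrix, so that $|Az_i|=a$.

Consider first a different experiment, in which each $y_j$ has mean $z_j$. Expanding $\tilde A$ multilinearly in the variables $y_j-z_j$ gives mutually orthogonal terms. With $S$ ranging over nonempty sets of pending indices other than $i$,
$$\mathbb E|\tilde A-A|^2=\sum_Sm^{-|S|}|T_{S\cup\{i\}}|^2
\le\lambda a^2\Big(\big(1+\tfrac\lambda m\big)^k-1\Big)
\le\frac{2k\lambda^2a^2}m=\frac{a^2}{32k^2}.$$
So in this experiment the event $|\tilde A-A|\le a/(4k)$ has probability at least $\frac12$.

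The density of the shifted Gaussian law with respect to the centered law has second moment at most $e^{km}$. By the Cauchy–Schwarz inequality, the same event has probability at least $e^{-km}/4$ in the actual algorithm. On this event the new value of $a$ is
$$|Au_i|\ge|\tilde Au_i|-\frac a{4k}\ge|\tilde Az_i|-\frac a{4k}\ge a-\frac a{2k}.$$
This proves the claim.

There are at most $k$ steps, so all are good with probability at least $\exp(-Ck^5\lambda^2)$. If this happens and $o$ indices end up open, then
$$1\ge a\ge\big(1-\tfrac1{2k}\big)^k\lambda^{o/2}\beta\ge\tfrac12\lambda^{o/2}\beta.$$
Hence $o\le\ell$. The final tensor has $n^o$ entries and norm at least $\beta/2$, so its largest entry is at least $\frac12\beta n^{-\ell/2}$ in absolute value. □

To connect forms with waves, let $G$ be a complex function on the cube with $\|G\|\le1$. For $z\in\mathbb R^d$ put
$$p(z)=\mathbb E\,G(x)\prod_j(1-ix_jz_j).$$
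With $\arctan$ applied coordinatewise,
$$\langle G,e_{\arctan z}\rangle=p(z)\prod_j(1+z_j^2)^{-1/2}.\tag{1}$$
Let $q(z)=\sum_Sc_S\prod_{j\in S}z_j$ be the real or the imaginary part of $p$. Parseval's identity gives $\sum_Sc_S^2\le1$. Let $T_k$ be the symmetric tensor with entry $c_S/\sqrt{k!}$ at each ordering of a $k$-element set $S$, and with zero entries where an index is repeated. For $k=0$ it is the scalar $c_\emptyset$. Then
$$|T_k|\le1,\qquad q(z)=\sum_k\frac{T_k(z,\dots,z)}{\sqrt{k!}}.\tag{2}$$

**Proposition 4.2**

*(a) If $|\langle G,e_\phi\rangle|\ge\beta$ and $\Delta(\phi)\le R$, then $\|T_k\|_{\rm sp}\ge2^{k-1}\beta e^{-9R}$ for one of the two choices of $q$ and some $k\ge0$.*

*(b) Let $k\ge1$ and let $u_1,\dots,u_k$ be unit vectors with $|T_k(u_1,\dots,u_k)|\ge\alpha>0$. Put $D=\lceil1400k+\log(2/\alpha)\rceil$. Then each of the points*
$$z=\frac r{D\sqrt k}\sum_{i=1}^ks_iu_i,\qquad s\in\{-1,1\}^k,\quad r\in\{0,\dots,D\},$$
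*satisfies $\Delta(\arctan z)\le k$, and at least one satisfies $|\langle G,e_{\arctan z}\rangle|\ge e^{-k/2}22^{-D}$.*

**Proof:** (a) At most $2R$ coordinates have $\sin^2\phi_j>\frac12$. For each of them, expand $e^{i\phi_jx_j}$ in the orthonormal basis $e^{\pm i\pi x_j/4}$; the two coefficients have absolute sum at most $\sqrt2$. This gives $\phi'$ with $|\langle G,e_{\phi'}\rangle|\ge2^{-R}\beta$, with $\Delta(\phi')\le R$, and, after reduction modulo $\pi$, with all $|\phi'_j|\le\pi/4$.

Put $z=\tan\phi'$. Then $|z|^2\le2R$, and (1) gives $|q(z)|\ge2^{-R}\beta/\sqrt2$ for one choice of $q$. Let $\mu=\max_k2^{-k}\|T_k\|_{\rm sp}$. By (2) and the Cauchy–Schwarz inequality,
$$|q(z)|\le\mu\sum_k\frac{(2|z|)^k}{\sqrt{k!}}\le\mu\Big(\sum_k2^{-k}\Big)^{1/2}\Big(\sum_k\frac{(8|z|^2)^k}{k!}\Big)^{1/2}\le\sqrt2\,\mu e^{8R}.$$
Thus $\mu\ge\frac12\beta e^{-9R}$.

(b) We have $\Delta(\arctan z)\le|z|^2\le k$. For $w_s=\frac1k\sum_is_iu_i$, the polarization identity reads
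$$T_k(u_1,\dots,u_k)=\frac{k^k}{k!}\,2^{-k}\sum_ss_1\cdots s_k\,T_k(w_s,\dots,w_s).\tag{3}$$
So some $w=w_s$ satisfies $|T_k(w,\dots,w)|\ge\alpha e^{-k}$.

Write $q(t\sqrt k\,w)=\sum_jb_jt^j$. By (2), $|b_k|\ge\alpha e^{-k}\ge2\cdot2^{-D}$, and for $j>D$,
$$|b_j|\le k^{j/2}/\sqrt{j!}\le(ek/j)^{j/2}\le22^{-j}.$$
Truncation at degree $D$ therefore changes this polynomial by at most $22^{-D}$ on $[0,1]$.

The Lagrange basis polynomial of the node $r/D$, among the nodes $0,\frac1D,\dots,1$, has coefficients of absolute sum at most $(2D)^D/(r!(D-r)!)$. These bounds add up to $(4D)^D/D!\le11^D$. Hence
$$2\cdot2^{-D}\le|b_k|\le11^D\Big(\max_r\big|q\big(\tfrac rD\sqrt k\,w\big)\big|+22^{-D}\Big).$$
The maximum is thus at least $22^{-D}$, and (1) completes the proof. □

## 5 Search for a perceptron

For $M\ge2$ and an integer $\ell\ge1$ put
$$\mathcal E_\ell(M)=\begin{cases}M^{1/\ell}\log^5M&\text{if }\ell<\log M,\\ \ell\log M&\text{if }\ell\ge\log M.\end{cases}$$
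In both cases $\mathcal E_\ell(M)\ge\max(\ell\log M,\log^2M)$ and $\mathcal E_{2\ell}(M^2)\le32\,\mathcal E_\ell(M)$.

**Theorem 5.1** *There are an absolute constant $C_0$ and a randomized algorithm with the following property. It is given $0<\gamma,\delta\le\frac12$, an integer $\ell\ge1$, a number $K\ge1$, and query access to a real function $f$ with $\|f\|\le1$ and $\max|f|\le K$. It returns the weights of a half-space $h$ in time*
$$\big(dK\log(2/\delta)\big)^C\exp\big(C\mathcal E_\ell(1/\gamma)\big).$$
*If $\|f\|_{\mathcal H}\ge\gamma$, then $|\langle f,h\rangle|\ge\gamma^{C_0\ell}$ with probability at least $1-\delta$.*

**Proof:** Suppose that $\|f\|_{\mathcal H}\ge\gamma$. By Proposition 2.1 there is an absolute constant $C_1$ such that, with $\beta=\gamma^{C_1}$, some $\theta$ satisfies $|\langle f,e_\theta\rangle|\ge2\beta$ and $\Delta(\theta)\le1/\beta$. Put
$$R=32\ln(2/\beta),\qquad\beta_1=\tfrac12\beta e^{-9R},\qquad k_0=\lfloor\log(1/\beta_1)\rfloor,\qquad n_0=4k_0^2/\beta_1^2.$$
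Then $\beta_1\ge\gamma^C$ and $n_0\le\gamma^{-C}$. Choose an absolute integer constant $C_2$ with $(4/\beta_1)^{4/C_2}\le1/\gamma$; this also gives $k_0\le C_2\log(1/\gamma)$. Finally, put
$$\alpha_1=\tfrac14\beta_1n_0^{-C_2\ell/2},\qquad D_0=\lceil1400k_0+\log(2/\alpha_1)\rceil,\qquad\tau=\tfrac12e^{-k_0/2}22^{-D_0}.$$
We have $\gamma^{C\ell}\le2\tau\le\beta_1$.

We describe one trial. Each stage is analyzed assuming that the previous ones succeeded. A trial that cannot proceed, or exceeds its time bound, returns the constant $1$.

*Stage 1: compression.* Compute $F$ by Proposition 3.1 with accuracy $\tau$. Then $|\langle F,e_\theta\rangle|\ge\beta$.

*Stage 2: localization.* Sample $\omega$ by Proposition 3.2. With probability at least $\beta^2/4$ we have $\Delta(\theta-\omega)\le R$. Put $G=Fe_{-\omega}$, which is again a tensor train.

*Stage 3: choice of a form.* Choose at random the real or imaginary part $q$ and an order $k\in\{0,\dots,k_0\}$. By Proposition 4.2(a) and the bound $|T_k|\le1$, one of these choices has $\|T_k\|_{\rm sp}\ge\beta_1$. If $k=0$, put $\theta'=\omega$ and go to Stage 6.

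*Stage 4: reduction of dimension.* Let $\Gamma$ be the matrix of the quadratic form $v\mapsto|T_k(v,\cdot,\dots,\cdot)|^2$. Its trace is at most $1$. Let $U$ be spanned by its eigenvectors with eigenvalues above $(\beta_1/2k)^2$, so that $n=\dim U\le n_0$. Projecting unit arguments of $T_k$ onto $U$ one at a time changes its value by at most $\beta_1/(2k)$ each time. So the restriction $T$ of $T_k$ to $U$ satisfies $|T|\le1$ and $\|T\|_{\rm sp}\ge\beta_1/2$.

This stage does not require listing the $d^k$ entries of $T_k$. From the trains $G$ and $\bar G$ we obtain a representation $c_S=B_1(s_1)\cdots B_d(s_d)$ of at most twice the width, where $s$ is the indicator of $S$. Now
$$k\Gamma_{ij}=\sum_{|S|=k-1,\ i,j\notin S}c_{S\cup\{i\}}c_{S\cup\{j\}}$$
is the coefficient of $t^{k-1}$ in a product of $d$ matrices. Its $m$-th factor is $B_m(\mathbf 1_{m=i})\otimes B_m(\mathbf 1_{m=j})$ if $m\in\{i,j\}$, and $B_m(0)^{\otimes2}+tB_m(1)^{\otimes2}$ otherwise. Likewise, $T_k(z,\dots,z)/\sqrt{k!}$ is the coefficient of $t^k$ in $\prod_m(B_m(0)+tz_mB_m(1))$. By (3), each of the $n^k$ entries of $T$ in an orthonormal basis of $U$ is obtained from $2^k$ such values.

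*Stage 5: choice of a frequency.* We find unit vectors with $|T(u_1,\dots,u_k)|\ge\alpha_1$.

- If $\ell\ge\log(1/\gamma)$, then $k\le C_2\ell$. The largest entry of $T$ is at least $\frac12\beta_1n^{-k/2}\ge\alpha_1$ in absolute value, and we take its basis vectors.
- Otherwise apply Proposition 4.1 with $\beta_1/2$ and $C_2\ell$ in place of $\beta$ and $\ell$. By the choice of $C_2$, it succeeds with probability at least $\exp(-C\mathcal E_\ell(1/\gamma))$.

Choose at random one of the points $z$ of Proposition 4.2(b), applied with $\alpha_1$, and put $\theta'=\omega+\arctan z$. The choice is right with probability at least $2^{-k_0}/(D_0+1)$.

*Stage 6: choice of a bias.* Whether or not $k=0$, we now have $|\langle F,e_{\theta'}\rangle|\ge2\tau$, and hence $|\langle f,e_{\theta'}\rangle|\ge\tau$. Moreover,
$$\sqrt{\Delta(\theta')}\le J:=\beta^{-1/2}+\sqrt R+\sqrt{k_0}.$$
Reduce the coordinates of $\theta'$ modulo $\pi$ to $[-\frac\pi2,\frac\pi2]$, and apply Proposition 2.2 with $B=2\pi J/\tau$. For a sufficiently large absolute constant $C_0$ and $\alpha=\gamma^{C_0\ell}$, the resulting half-space satisfies $|\langle f,h\rangle|\ge2\alpha$ with probability at least $\alpha$.

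One trial takes time $(dK)^C\exp(C\mathcal E_\ell(1/\gamma))$ and succeeds with probability at least $p_0=\exp(-C\mathcal E_\ell(1/\gamma))$. Perform $\lceil p_0^{-1}\ln(2/\delta)\rceil$ independent trials. By Hoeffding's inequality, the correlations of all candidates can be estimated within $\alpha/2$ in the stated time, with total failure probability at most $\delta/2$. Return the candidate whose estimate has the largest absolute value. □

## 6 Constructive rates of approximation by one-hidden-layer perceptron networks

We use Theorem 5.1 through the following *search step*, where $\alpha=\gamma^{C_0\ell}$. Apply the theorem to a function $r$, and estimate $\langle r,h\rangle$ within $\alpha/4$. If the estimate has absolute value at least $3\alpha/4$, return $h$ and the number $c=\pm\alpha/2$ having the sign of the estimate. Otherwise return nothing. Up to a failure probability that we may prescribe, the step

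- either returns $c,h$ with $c\langle r,h\rangle\ge\alpha^2/4$,
- or returns nothing, and then $\|r\|_{\mathcal H}<\gamma$.

**Theorem 6.1** *Let $V\ge1$, $0<\varepsilon\le1$, $0<\delta\le\frac12$, let $\ell\ge1$ be an integer, and put $M=2V/\varepsilon$. Given query access to any $f:\{0,1\}^d\to[-1,1]$, a randomized algorithm constructs in time*
$$\big(d\log(2/\delta)\big)^C\exp\big(C\mathcal E_\ell(M)\big)$$
*a linear combination $g$ of at most $M^{C\ell}$ half-spaces, with total output weight at most $M^{C\ell}$, such that with probability at least $1-\delta$*
$$\|f-g\|\le\inf_{g^*\in\mathcal P_d(\vartheta,V)}\|f-g^*\|+\varepsilon.$$

**Proof:** Use the search step with $\gamma=M^{-2}$ and with $2\ell$ in place of $\ell$, so that $\alpha=\gamma^{2C_0\ell}$. Start with $g=0$, write $r=f-g$, and repeat the following form of Jones' recursion.

1. Estimate $\langle r,g\rangle$ within $\gamma/4$. If the estimate is at most $-3\gamma/4$, replace $g$ by $(1-\gamma/8)g$.
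2. Otherwise apply the search step to $r$. If it returns $c,h$, replace $g$ by $g+ch$. If it returns nothing, stop.

Suppose that all estimates and searches succeed. As long as $\|r\|\le1$, we have $\|g\|\le2$. An update of the first kind has $\langle r,g\rangle\le-\gamma/2$, so it decreases $\|r\|^2$ by at least $\gamma^2/8-\gamma^2/16=\gamma^2/16$. An update of the second kind decreases it by at least $\alpha^2/2-\alpha^2/4=\alpha^2/4$.

Hence $\|r\|\le1$ throughout, and there are at most $16/\gamma^2$ updates of the first kind and $4/\alpha^2$ of the second. We stop in any case if one of these bounds would be exceeded. The total output weight is at most $2/\alpha$, so Theorem 5.1 applies with $K=1+2/\alpha$. Dividing the failure probability $\delta$ among all steps gives the time bound.

At termination, $\langle r,g\rangle\ge-\gamma$ and $\|r\|_{\mathcal H}<\gamma$. For every $g^*\in\mathcal P_d(\vartheta,V)$,
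$$\|r\|^2=\langle r,f-g^*\rangle+\langle r,g^*\rangle-\langle r,g\rangle\le\|r\|\,\|f-g^*\|+(V+1)\gamma.$$
Since $(V+1)\gamma\le\varepsilon^2$, this implies $\|r\|\le\|f-g^*\|+\varepsilon$. □

Let $\sigma:\mathbb R\to[0,1]$ be sigmoidal, that is, with limits $0$ at $-\infty$ and $1$ at $+\infty$. If $\sigma$ is nondecreasing, then on the cube each $\sigma$-perceptron is a nonnegative combination of half-spaces with total weight at most $1$. So $\mathcal P_d(\sigma,V)\subseteq\mathcal P_d(\vartheta,V)$. Taking $\ell=\lceil\log M\rceil$ and $\ell=\lceil2/\eta\rceil$, we get the following statement in terms of networks.

**Corollary 6.2** *Let $f:\{0,1\}^d\to[-1,1]$ be computable by a one-hidden-layer network with a nondecreasing sigmoidal activation function, any number of hidden units, arbitrary input weights, and total output weight at most $V$, where $V\ge1$. Let $0<\varepsilon\le1$ and $M=2V/\varepsilon$. From queries to $f$ one can find, with probability at least $0.99$, a one-hidden-layer Heaviside network $g$ with $\|f-g\|\le\varepsilon$ and*

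*(a) $M^{O(\log M)}$ hidden units, in time $d^{O(1)}M^{O(\log M)}$; or*

*(b) $M^{O(1/\eta)}$ hidden units, in time $d^{O(1)}\exp(O(M^\eta))$, for any fixed $0<\eta\le1$.*

The nonconstant units have biases drawn from a continuous distribution, so almost surely their hyperplanes avoid the cube. Therefore, for any sigmoidal $\sigma$, replacing each unit $\vartheta(v\cdot x+b)$ by $\sigma(s(v\cdot x+b))$ gives networks of the same size that converge to $g$ as $s\to\infty$.

A threshold output unit is handled by boosting, as Jackson [11] did for majorities of parities.

**Corollary 6.3** *Let $V,\varepsilon,\delta,\ell,M$ be as in Theorem 6.1. Let $f:\{0,1\}^d\to\{-1,1\}$ satisfy $fg^*\ge1$ everywhere for some $g^*\in\mathcal P_d(\vartheta,V)$. From queries to $f$, within the time bound of Theorem 6.1, one can find a sum $g$ of at most $M^{C\ell}$ half-spaces with coefficients $\pm1$ such that, with probability at least $1-\delta$, the sign of $g$ differs from $f$ on at most an $\varepsilon$ fraction of the cube.*

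**Proof:** Start with $g=0$. Apply the search step with $\gamma=1/M$ to $r=f/(1+e^{fg})$, and add $ch$ to $g$, until the step returns nothing. The function $\Phi(t)=\ln(1+e^{-t})$ has second derivative at most $\frac14$. So each update decreases $\mathbb E\,\Phi(fg)$ by at least $c\langle r,h\rangle-c^2/8\ge\alpha^2/5$, and there are at most $5/\alpha^2$ updates. At termination,
$$\tfrac12\Pr(fg\le0)\le\mathbb E|r|\le\langle r,g^*\rangle\le V\gamma=\varepsilon/2.$$
Divide $g$ by $\alpha/2$. □

A depth-two threshold circuit whose output gate has integer weights and bias of total absolute value $W$ satisfies the hypothesis with $V=2W+1$. Suppose that $W$ and $1/\varepsilon$ are polynomial in $d$. Then an approximating depth-two circuit can be found in time $d^{O(\log d)}$, and one of polynomial size can be found in time $\exp(O(d^\eta))$ for every fixed $\eta>0$.

## 7 Conclusion

We showed that dimension-independent approximation by one-hidden-layer perceptron networks can be carried out by an algorithm, for boolean inputs with the uniform distribution and with access to chosen values of the function. The time is polynomial in $d$. In terms of $V/\varepsilon$, either both time and size are quasi-polynomial, or the size is polynomial and the time is exponential in an arbitrarily small power.

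We did not attain Jones' size $O(V^2/\varepsilon^2)$, nor polynomial time and polynomial size together. The only superpolynomial part of our procedure is the treatment of a multilinear form of logarithmic order in Stages 4 and 5. Whether a value polynomially related to its maximum can be found in polynomial time remains open.
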